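\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}

\title{Short proofs for Hopfield networks with $1/\log(n)$ information rate and for grid cell decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of binary threshold neurons can correct errors in its own state, or in a code supplied to it as input. Fiete, Schwab and Tran gave a theorem of each kind: two Hopfield networks have information rate $1/\log(n)$ and vanishing error, and the discrete grid cell code with $N$ periods can be decoded by $O(N\log(N))$ quadratic or $O(N^{2+2c}\log(N))$ linear threshold neurons. We give short, self-contained proofs of both. The first is a direct count. The second replaces their neural implementation of lattice reduction by a binary counter that stops when $O(N)$ linear inequalities hold. It also proves more: $O(N\log(N))$ linear threshold neurons suffice, for a wider range of noise and from every initial state. Their theorem does not bound the decoding time, and the counter is slow. A separate argument gives polynomial time at the same size.
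\end{abstract}

\section{Introduction}

Neurons are unreliable, and whatever corrects their errors must itself be built from neurons. The cost of a neural code therefore includes the cost of its decoder. A Hopfield network \cite{Hopfield} decodes through its own dynamics. The grid cell code, which represents a location by its phases with respect to several periods \cite{FBB,SF}, needs a separate decoding network.

Fiete, Schwab and Tran \cite{FST} studied both settings. Using Hoeffding's inequality, they showed that clusters of $O(\log(n))$ neurons store one bit each with vanishing total error. They then built a neural decoder for the discrete grid code from the algorithm of Goldreich, Ron and Sudan \cite{GRS}. Most of the work lies in this second construction. It chains together networks for Chinese remaindering, lattice basis reduction, a closest vector search, division and modular reduction, and it uses second-order interactions to compute inner products.

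Chaudhuri and Fiete \cite{CF} later reached a constant information rate for small noise, with different Hopfield networks based on expander graphs. The grid decoders of \cite{SF,Zlokapa} compare the input with all candidate locations in parallel. This is conceptually simple, but it takes a neuron for each location, and so exponentially many neurons in the present setting. We know of no earlier simplification of the decoder proof in \cite{FST}.

In this note we reprove both theorems of \cite{FST}, using only the Chinese Remainder Theorem and Chebyshev's inequality. The original proof for the Hopfield networks is already short, and the gain there is modest: a one-line count replaces Hoeffding's inequality and also covers near-ties. The main simplification is in the decoder. We test the candidates one after another, so that the whole network consists of four update rules and no lattice appears.

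The ingredients are classical. The count is the Bhattacharyya bound \cite{Bhat} for a repetition code, and the distance property of residue codes is standard \cite{GRS}. Assigning a neuron to each linear constraint goes back to Tank and Hopfield \cite{TH}. Counters made of threshold neurons appear in \cite{GO,Orponen}, and Orponen \cite{Orponen} established the general principle that the size of a recurrent network corresponds to the space used by a computation. Our contribution is to combine these ideas into a direct proof.

\section{Background}

We use the model of \cite{FST}. Write $[P]$ for $1$ if $P$ holds and $0$ otherwise. A binary neural network has a state $\mathbf{x}\in\{0,1\}^n$. In one dynamic update, or \emph{sweep}, its neurons take turns in a fixed order to apply the rule
\[
\mathbf{x}_i \leftarrow [\,f_i(\mathbf{x})>\theta_i\,]
\]
to the current state. The network is linear if $f_i(\mathbf{x})=\sum_j w_{ij}\mathbf{x}_j$, and quadratic if terms $w_{ijk}\mathbf{x}_j\mathbf{x}_k$ are also allowed. In particular, a linear network is a quadratic one. The Hopfield networks below are linear, with symmetric weights and no self-connections. Decoders may have arbitrary directed weights.

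\emph{Information rate.} A network of $n$ neurons that represents $Q$ codewords has information rate $\log_2(Q)/n$. Logarithms without a subscript are natural.

\emph{The discrete grid cell code.} Fix pairwise coprime periods $\lambda_1<\dots<\lambda_N$ and an integer $1\le K\le N$. Put $R=\lambda_1\cdots\lambda_N$ and $R_\ell=\lambda_1\cdots\lambda_K$. An integer location $0\le x<R_\ell$ has the codeword
\[
\phi(x)=(x\bmod\lambda_1,\ \dots,\ x\bmod\lambda_N).
\]
\emph{Two codewords that agree in $K$ coordinates come from the same location.} Indeed, the difference of the locations is smaller than $R_\ell$ in absolute value, and it is divisible by a product of $K$ periods, which is at least $R_\ell$.

\section{Hopfield networks with information rate $1/\log(n)$}

The networks of \cite{FST} divide $n$ neurons into $n/m$ disconnected clusters of even size $m\ge4$. There are two designs for a cluster.

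\textbf{The voter model.} Every pair of neurons has weight $1$, and every threshold is $m/2$. The two stored states are all firing and all silent.

\textbf{The bistable switch model.} There are two pools of $m/2$ neurons. Weights are $1$ within a pool and $-1$ across pools, and every threshold is $0$. In each of the two stored states, one pool fires and the other is silent.

A \emph{memory} is a choice of stored state in every cluster. These $2^{n/m}$ states are the fixed points considered in \cite{FST}.\footnote{A completely silent switch is also fixed by the update rule. It is not one of the two stable states listed in \cite{FST}, and it has to be excluded, since a lead of two firing neurons in either pool makes that whole pool fire.}

\begin{thm}[\cite{FST}]\label{thm:hopfield}
Fix $\epsilon<1/2$ and let $m\ge\frac{\log(n)}{2(1/2-\epsilon)^2}$. Flip each neuron of a memory independently with probability $\epsilon$. In both models, one sweep restores the memory with probability at least $1-4e/m$, which tends to $1$. Taking $m$ of order $\log(n)$ gives information rate of order $1/\log(n)$.
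\end{thm}

\begin{proof}
Let $h=m/2-1$ and $\delta=1/2-\epsilon$. In a stored state of either model, $f_i-\theta_i$ equals $h$ at firing neurons and $-h-1$ at silent ones. Each wrong neuron in the cluster changes this by at most $1$. So while fewer than $h$ are wrong, every update gives the right value, and one sweep repairs the cluster.

Since $\epsilon<1-\epsilon$, any particular pattern of $h$ or more flips in a cluster has probability at most $\epsilon^h(1-\epsilon)^{m-h}\le(\epsilon(1-\epsilon))^h$. There are at most $2^m=4^{h+1}$ patterns, so
\begin{equation}\label{eq:count}
\mathbb{P}(\text{at least $h$ flips})\le 4\bigl(4\epsilon(1-\epsilon)\bigr)^h=4(1-4\delta^2)^h\le 4e^{1-2\delta^2m}.
\end{equation}
This is at most $4e/n$. Sum over the $n/m$ clusters.
\end{proof}

\section{A neural grid cell decoder}

Let $y$ be obtained from $\phi(x)$ by replacing each coordinate, independently with probability $\epsilon$, by a uniformly random residue. As in \cite{FST}, the values $y_1,\dots,y_N$ are external inputs. They stay fixed during decoding and enter the weighted sums of the decoder's neurons.

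\begin{thm}\label{thm:decoder}
Suppose that $\lambda_N\le N^{O(1)}$, that $K/N\to\rho\in(0,1)$, and that $\epsilon\le\epsilon_0$ for a constant $\epsilon_0<(1-\rho)/2$. There is a linear network on $O(N\log(N))$ neurons with the following property. For every location $x$, with probability $1-O(1/N)$ over $y$, the network converges from every initial state to a fixed point in which designated neurons hold the binary digits of $x$ and of $\phi_1(x),\dots,\phi_N(x)$.
\end{thm}

The decoder theorem of \cite{FST} assumes, for a fixed $c\in(0,1)$, that
\begin{equation}\label{eq:hyp}
\lambda_1\sim N^c,\qquad \lambda_N\lesssim N^{1+c},\qquad K/N\to\rho\in(0,1),\qquad \epsilon\le\frac{(1-\rho)c}{(1+c)^2}.
\end{equation}
It asserts that vanishing error is attained by a quadratic network on $O(N\log(N))$ neurons and by a linear network on $O(N^{2+2c}\log(N))$ neurons. Since $c/(1+c)^2\le1/4$, Theorem~\ref{thm:decoder} gives both assertions with one network. Its size is optimal for a network that holds $x$, because $\log_2(R_\ell)\ge\log_2(K!)=\Omega(N\log(N))$. Since the initial state is arbitrary, it also recovers when its own neurons are flipped as in Theorem~\ref{thm:hopfield}.

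\subsection{Proof of the grid cell decoder}\label{sec:proof}

\textbf{The noise.} Let $D$ be the number of coordinates in which $y$ differs from $\phi(x)$. It has mean at most $\epsilon_0N$ and variance at most $N/4$. By Chebyshev's inequality, $D\le(N-K)/2$ with probability $1-O(1/N)$. Assume this from now on.

\textbf{The inequalities.} By the Chinese Remainder Theorem, choose $0\le w_i<R$ congruent to $1$ modulo $\lambda_i$ and to $0$ modulo the other periods. Take nonnegative integer unknowns $X,q$ with $\lceil\log_2R\rceil$ binary digits each, $z_i$ with $\lceil\log_2\lambda_i\rceil$ digits, and $g_i\in\{0,1\}$. Require
\begin{gather}
X\le R_\ell-1,\qquad z_i\le\lambda_i-1,\qquad \sum_i w_iz_i=X+qR,\label{eq:code}\\
-\lambda_ig_i\le z_i-y_i\le\lambda_ig_i,\qquad \sum_i g_i\le\frac{N-K}{2}.\label{eq:near}
\end{gather}
Counting the equation twice, these are $3N+4$ linear inequalities in the inputs and the digits $b_0,\dots,b_{s-1}$ of the unknowns, where $s=O(N\log(N))$.

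There is a solution: take $X=x$, $z=\phi(x)$, $g_i=[z_i\ne y_i]$ and $q=\lfloor\sum_iw_iz_i/R\rfloor$, noting that $q\le\sum_i(\lambda_i-1)<R$. Conversely, in any solution, (\ref{eq:code}) says that $z$ is the codeword $\phi(X)$, and (\ref{eq:near}) says that $z$ differs from $y$ in at most $(N-K)/2$ coordinates. Then $\phi(X)$ and $\phi(x)$ agree in at least $K$ coordinates. Hence every solution has $X=x$ and $z=\phi(x)$.

\textbf{The network.} Use a neuron $v_k$ for each inequality, carry neurons $a_0,\dots,a_s$, and the digits $b_0,\dots,b_{s-1}$. Update them in this order, by the linear threshold rules
\[
\boxed{\quad
\begin{aligned}
v_k&\leftarrow[\,\text{inequality $k$ is violated}\,] &&(1\le k\le 3N+4),\\
a_0&\leftarrow[\,v_1+\dots+v_{3N+4}>0\,],\\
a_{j+1}&\leftarrow[\,a_j+b_j>1\,] &&(0\le j<s),\\
b_j&\leftarrow[\,a_j+b_j-2a_{j+1}>0\,] &&(0\le j<s).
\end{aligned}\quad}
\]
The last two rules are binary addition with carries: they add $a_0$ to $B=\sum_j2^jb_j$ modulo $2^s$. So a sweep leaves $B$ unchanged if its digits solve (\ref{eq:code})--(\ref{eq:near}), and otherwise advances $B$ by one. From any initial state, $B$ reaches a solution in fewer than $2^s$ sweeps. The next sweep silences every $v_k$ and $a_j$, and the state is then fixed. The network has $2s+3N+5=O(N\log(N))$ neurons. \qed

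\subsection{A faster decoder, and noisy neurons}

Both theorems of \cite{FST} are now proved. The counter may take exponential time, and it is not protected against flips that recur while it runs. For completeness, we treat both points with a second decoder. It uses the continued fraction method for residue codes, due to Mandelbaum \cite{Mandelbaum} (see also \cite{Shoup,Abbott}), the standard simulation of a Turing machine by threshold neurons, and replication as in \cite{vN,FST}.

\begin{prop}\label{prop:fast}
Under (\ref{eq:hyp}), there is a linear network on $O(N\log(N))$ neurons which, started silent, holds $x$ and $\phi(x)$ after $N^{O(1)}$ sweeps with probability tending to $1$. If between sweeps every neuron of the decoder flips independently with a fixed probability $\eta<1/2$, then $O(N\log^2(N))$ neurons suffice.
\end{prop}

\begin{proof}
\textbf{The algorithm.} Let $G$ be the product of the periods at which $y$ is correct, and let $H=\sqrt{RR_\ell}$. By Chebyshev's inequality, $D\le\epsilon N+N^{2/3}$ with probability tending to $1$. In that case, using $\lambda_i\ge i$,
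\[
\log\frac RG\le\bigl((1+c)\epsilon+o(1)\bigr)N\log(N),\qquad
\log\frac RH\ge\frac{N-K}{2}\log(K).
\]
Since $(1+c)\epsilon\le(1-\rho)c/(1+c)<(1-\rho)/2$, we get $G\ge2H$ for large $N$.

Find $0\le u<R$ with residues $y$: start from $0$ and, for each $i$ in turn, add $\lambda_1\cdots\lambda_{i-1}$ until the $i$-th residue is $y_i$. Then $u\equiv x\pmod G$. Run Euclid's algorithm from $(r_0,t_0)=(R,0)$ and $(r_1,t_1)=(u,1)$:
\[
k_j=\lfloor r_{j-1}/r_j\rfloor,\qquad r_{j+1}=r_{j-1}-k_jr_j,\qquad t_{j+1}=t_{j-1}+k_jt_j.
\]
By induction, for $j\ge1$,
\[
t_j\ge1,\qquad r_{j-1}t_j+r_jt_{j-1}=R,\qquad r_j\equiv(-1)^{j-1}t_ju\pmod R.
\]
Stop at the first $j$ with $r_j<H$. Then $r_{j-1}\ge H$, so $t_j\le R/H$ and $t_jx<H$. Thus $r_j-(-1)^{j-1}t_jx$ is a multiple of $G$ of absolute value less than $2H\le G$. It vanishes, and $x=r_j/t_j$. Reducing $x$ modulo each period gives $\phi(x)$.

\textbf{The network.} The algorithm stores the periods, the residues, and a bounded number of further integers of $O(N\log(N))$ digits. With schoolbook arithmetic, a one-tape Turing machine runs it in $N^{O(1)}$ steps on $O(N\log(N))$ cells, and halts with the output in prescribed cells. Let a bounded number of neurons record each cell's symbol and, if the head is there, the machine's state. The next content of a cell is a Boolean function of three adjacent cells. It is therefore computed by a bounded number of AND, OR and NOT gates, each of which is a linear threshold neuron. A sweep evaluates these gates and then overwrites the cells, performing one step of the machine.

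To load the input, begin each sweep by computing the binary digits $d_{ij}$ of $y_i$, from the highest down, by the rule
\[
d_{ij}\leftarrow\Bigl[\,y_i-\sum_{k>j}2^kd_{ik}>2^j-1\,\Bigr].
\]
Add one neuron that is updated last and always fires. It is read as silent only in the first sweep, and in that case the gates write the initial tape instead.

\textbf{Noisy neurons.} Give every neuron of this network $m$ copies, with $m$ even, and one reader. In a sweep, each reader first takes the majority of its copies. The original neurons are then updated, using the readers wherever a value from the previous sweep is needed. Finally the copies take the new values. Flips of readers and original neurons are overwritten before they are used. So the computation is unaffected unless some group of copies suffers at least $m/2-1$ flips at once. By (\ref{eq:count}), with $\eta$ in place of $\epsilon$, the probability that this happens for any group in any of the sweeps is at most $N^{O(1)}e^{-2(1/2-\eta)^2m}$. This tends to $0$ for a suitable $m=O(\log(N))$.
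\end{proof}

\section{Discussion}

The second-order interactions in \cite{FST} come from the choice of algorithm. The integer program of \cite{GRS} has only two unknowns, but the input multiplies one of them. In (\ref{eq:code})--(\ref{eq:near}) there are more unknowns, and the input appears only additively, so one linear neuron can check each constraint. As in \cite{FST}, some weights are of order $R$ or larger.

The code carries $\Theta(N\log(N))$ bits. The noisy decoder of Proposition~\ref{prop:fast} therefore has information rate of order $1/\log(N)$, which is the rate announced in \cite{FST} for a decoder with noisy neurons. The proof in \cite{FST} counts $O(N)$ neurons before replication. However, its first stage alone is given $\log_2(NR^2)$ neurons, which is of order $N\log(N)$ because $R\ge N!$. After replication, that construction also has $\Omega(N\log^2(N))$ neurons. We do not claim a bound of $O(N\log(N))$ under flips that recur at every sweep.

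\section{Summary}

One count of flip patterns shows that the voter and bistable switch networks have vanishing error at information rate $1/\log(n)$. A counter that stops at a solution of $3N+4$ linear inequalities decodes the discrete grid cell code. This proves both parts of the decoder theorem of \cite{FST} at once, and lowers the number of linear threshold neurons from $O(N^{2+2c}\log(N))$ to $O(N\log(N))$.

\begin{thebibliography}{99}

\bibitem{Hopfield} J. J. Hopfield (1982) Neural networks and physical systems with emergent collective computational abilities. \emph{Proc. Natl. Acad. Sci. USA} 79, 2554--2558.

\bibitem{FBB} I. R. Fiete, Y. Burak and T. Brookings (2008) What grid cells convey about rat location. \emph{J. Neurosci.} 28, 6858--6871.

\bibitem{SF} S. Sreenivasan and I. Fiete (2011) Grid cells generate an analog error-correcting code for singularly precise neural computation. \emph{Nature Neuroscience} 14, 1330--1337.

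\bibitem{FST} I. Fiete, D. J. Schwab and N. M. Tran (2014) A binary Hopfield network with $1/\log(n)$ information rate and applications to grid cell decoding. arXiv:1407.6029.

\bibitem{GRS} O. Goldreich, D. Ron and M. Sudan (2000) Chinese remaindering with errors. \emph{IEEE Trans. Inform. Theory} 46, 1330--1338.

\bibitem{CF} R. Chaudhuri and I. Fiete (2019) Bipartite expander Hopfield networks as self-decoding high-capacity error correcting codes. \emph{Advances in Neural Information Processing Systems} 32. See also arXiv:1704.02019.

\bibitem{Zlokapa} A. Zlokapa, A. K. Tan, J. M. Martyn, I. R. Fiete, M. Tegmark and I. L. Chuang (2022) Fault-tolerant neural networks from biological error correction codes. arXiv:2202.12887.

\bibitem{Bhat} A. Bhattacharyya (1943) On a measure of divergence between two statistical populations defined by their probability distributions. \emph{Bull. Calcutta Math. Soc.} 35, 99--109.

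\bibitem{TH} D. W. Tank and J. J. Hopfield (1986) Simple ``neural'' optimization networks: an A/D converter, signal decision circuit, and a linear programming circuit. \emph{IEEE Trans. Circuits Syst.} 33, 533--541.

\bibitem{GO} E. Goles and J. Olivos (1981) The convergence of symmetric threshold automata. \emph{Information and Control} 51, 98--104.

\bibitem{Orponen} P. Orponen (1996) The computational power of discrete Hopfield nets with hidden units. \emph{Neural Computation} 8, 403--415.

\bibitem{Mandelbaum} D. M. Mandelbaum (1976) On a class of arithmetic codes and a decoding algorithm. \emph{IEEE Trans. Inform. Theory} 22, 85--88.

\bibitem{Shoup} V. Shoup (2009) \emph{A Computational Introduction to Number Theory and Algebra}, 2nd ed., Chapter 4. Cambridge University Press.

\bibitem{Abbott} J. Abbott (2013) Fault-tolerant modular reconstruction of rational numbers. arXiv:1303.2965.

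\bibitem{vN} J. von Neumann (1956) Probabilistic logics and the synthesis of reliable organisms from unreliable components. In \emph{Automata Studies}, Princeton University Press, 43--98.

\end{thebibliography}

\end{document}
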